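# Which Symmetric Gates Defeat Gradient Descent? Only the Periodic Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity on a hidden set of $k=\Theta(d)$ out of $d$ bits cannot be learned from polynomially many gradients, even when they are exponentially accurate. Chen, Shi, Song and Zhang claimed the same for majority. That claim fails, but it raises the question of which symmetric gates could take the place of parity. We answer this question and find the hardness exponent of every symmetric gate. Up to a factor $\exp(\widetilde O(d^{3/5}))$, the largest gradient error at which a gate $g$ reveals its support is
$$\min_p\ \big(\Pr[g\neq p]+\rho_{q(p)}\big).$$
Here $p$ ranges over periodic gates, $q(p)$ is the largest order of a frequency of $p$, and $\rho_q$ is explicit. For $k=d/2$ it equals $\cos^d(\pi/2q)$. A gate is therefore exponentially hard exactly when it has bounded period on a central window of linear length. Some loss in the formula is necessary: the hardest gate that agrees with majority on every third Hamming weight needs precision $\exp(-\widetilde\Theta(d^{1/3}))$, although it is far from every periodic gate of small order.

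## 1 Introduction

Boolean gates on a hidden support are a standard test of what gradient training can find. Kim and Suzuki [KS25] showed that end-to-end training fails on a hidden parity of linear size, even with gradient error $e^{-\Omega(d)}$. Chen, Shi, Song and Zhang [CSSZ25] isolated a coefficient estimate in that argument, in which the gate enters through a single polynomial. They substituted the polynomial of majority and stated the same conclusion.

The conclusion is false for majority, for the familiar reason that majority correlates with each of its inputs (see Section 5). The substitution, however, makes sense for each of the $2^{k+1}$ symmetric gates. What it requires is that about $d$ linear forms in the values of the gate be exponentially small. This system has many real solutions, including $j\mapsto\cos(\omega j)$ for every fixed $\omega\in(0,\pi]$. We ask for its Boolean solutions.

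> *For which symmetric gates is the exponential hardness theorem true, and how hard is each of them?*

Our contributions are as follows.

- **A formula for every gate** (Theorem 4.1). The precision that a gate requires is set by its best periodic approximation. Below that level, one gradient identifies the support. Above it, no differentiable model succeeds with subexponentially many gradients.
- **A classification** (Corollary 4.2). The exponential hardness statement of [CSSZ25] holds exactly for the gates that agree, on a central window of linear length, with a balanced gate of bounded period.
- **What survives for majority** (Theorem 4.3). A gate that equals majority on every third weight can require precision $\exp(-\Omega(d^{1/3}))$. The power $1/3$ is optimal.

That periodic gates are hard follows from a standard variance argument. The new part is the converse, which says that there are no other examples.

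**Roadmap.** Section 2 reviews earlier work. Section 3 defines the problem and its basic quantities. Section 4 states the results and the lemmas behind them. Section 5 compares our approach with [CSSZ25], and Section 6 concludes. All proofs are in the appendix.

## 2 Related Works

**Limits of Gradient-Based Learning.** Lower bounds from small correlations go back to the statistical query literature [BFJ+94]. We use the approximate gradient oracle and the hiding argument of Shamir [Sha18], as [KS25] does. Abbe and Boix-Adserà [AB22] bound noisy gradient descent by an alignment parameter, and they characterize efficient weak learning by fully connected networks in terms of Fourier coefficients. Joshi, Misiakiewicz and Srebro [JMS24] determine query exponents for supports of constant size. Such criteria express hardness through the spectrum of the target. They do not say which Boolean targets of growing size have an exponentially small signal, and that is the problem solved here. Hu et al. [HZS+25] study AND, OR and a variant of majority under teacher forcing.

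**Sequences with a Spectral Gap.** Szegő [Sze22] proved that a power series with finitely many distinct coefficients has eventually periodic coefficients if it continues across the unit circle. Helson proved a version for two-sided sequences with a spectral gap. Borichev, Sodin and Weiss [BSW17] made the latter effective, with a bound on the period that is exponential in a prediction length. These results suggested our inverse theorem. They assume an exact gap on an infinite sequence. We have only an approximate gap, on a window that may be much shorter than the period, and we also need the exact rate at which the gate may depart from periodicity.

**Polynomials with Restricted Coefficients.** We borrow three tools, and we reprove the forms that we need.

- The Hilbert–Fekete construction gives integer polynomials that are small on an interval [Fek23].
- A polynomial with bounded coefficients is not too small on an arc [BE97]. We use the short argument known from trace reconstruction [NP17].
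- Güntürk's sigma-delta filter [Gün03] produces sign sequences with little low-frequency content.

Güntürk and Li [GL22] have used sigma-delta quantization to construct Bernstein polynomials with $\pm1$ coefficients and polynomially small approximation error.

## 3 Preliminary

Sections 3.1 and 3.2 describe the learning problem. Section 3.3 introduces periodic gates. Section 3.4 defines the signal of a gate.

**Notations.** Fix $\alpha\in(0,1/2]$ and assume $\alpha d\le k\le(1-\alpha)d$. The positive constants $c,C$ and all implied constants depend only on $\alpha$, except in Corollary 4.2, where they may also depend on the sequence of gates. We assume that $d$ is large in terms of $\alpha$. Logarithms are natural and $\mathbf i=\sqrt{-1}$.

For $x\in\{\pm1\}^d$, let $|x|_S$ be the number of $i\in S$ with $x_i=-1$, and let $|x|:=|x|_{[d]}$. Put $b_n(j):=2^{-n}\binom nj$. For a polynomial $R$, let $\|R\|_1$ be the sum of the moduli of its coefficients. The shift operator is $(\tau u)(j):=u(j+1)$, so that $R(\tau)u(j)=\sum_lR_l\,u(j+l)$. We often use $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$.

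### 3.1 The Hidden-Support Problem

**Definition 3.1 (Gates).** A *gate* is a map $g:\{0,\dots,k\}\to\{\pm1\}$. Its mean is $\mu:=\sum_jb_k(j)g(j)$. The support $S$ is uniform on the family $\mathcal S$ of $k$-subsets of $[d]$. The input $x$ is uniform on $\{\pm1\}^d$, and its label is $h_S(x):=g(|x|_S)$. We write $F(x):=\mathbb E_S[h_S(x)]$.

Parity is the gate $(-1)^j$. Majority is the gate $\mathsf{MAJ}(j)$ that equals $+1$ exactly when $j\le k/2$.

### 3.2 Loss Function and Gradient Oracle

**Definition 3.2 (Critical Precision).** A *model* is a family $f_\theta:\{\pm1\}^d\to\mathbb R$, differentiable in finitely many parameters $\theta$, with $\|\nabla f_\theta(x)\|_2\le1$. Its loss is
$$L_S(\theta):=\tfrac12\mathbb E_x[(h_S(x)-f_\theta(x))^2].$$
An *$\epsilon$-oracle* answers a query $\theta$ with a vector within Euclidean distance $\epsilon$ of $\nabla L_S(\theta)$.

The learner knows $g$, chooses a model, and makes $T$ adaptive, possibly randomized queries. Let $\epsilon_T(g)$ be the supremum of the $\epsilon$ for which some learner outputs $S$ with probability at least $2/3$ against every $\epsilon$-oracle.

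**Remark 3.3 (Scaling and Samples).** A gradient bound $G$ in place of $1$ rescales $\epsilon$ by $G$. If $|f_\theta|\le B$, then at a fixed $\theta$ the gradient on $M$ samples deviates from $\nabla L_S(\theta)$ by more than $\epsilon$ with probability at most $(1+B)^2/(M\epsilon^2)$. Our algorithm queries one fixed point, and our lower bound examines $T$ points that do not depend on the sample. Both therefore transfer to the empirical loss, up to a factor $2$ in $\epsilon$, once $M\gg T(1+B)^2/\epsilon^2$.

### 3.3 Periodic Gates

**Definition 3.4 (Order).** A *periodic gate* is a periodic map $p:\mathbb Z\to\{\pm1\}$. It has a finite expansion $p(j)=\sum_\zeta a_\zeta\zeta^j$ over roots of unity, with $\sum_\zeta|a_\zeta|^2=1$. The $\zeta$ with $a_\zeta\ne0$ are its *frequencies*. Its *order* $q(p)$ is the largest multiplicative order of a frequency. It is *balanced* if $a_1=0$.

A periodic gate of order $q$ has at most $q^2$ frequencies, and its least period divides $\mathrm{lcm}(1,\dots,q)$.

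**Definition 3.5 (Best Periodic Approximation).** Put $\rho_1:=0$ and, for $q\ge2$,
$$\rho_q:=\max_{0\le\phi\le\pi/q}\cos^k(\pi/q-\phi)\cos^{d-k}\phi .$$
Let $\mathrm{dist}(g,p):=\sum_jb_k(j)\mathbf 1[g(j)\ne p(j)]$, and define
$$\delta(g):=\min_{p\text{ periodic}}\big(\mathrm{dist}(g,p)+\rho_{q(p)}\big).$$

The choices $\phi=0$ and $\phi=\pi/2q$ give lower bounds on $\rho_q$. One of the two angles is always at least $\pi/2q$, which gives an upper bound. Thus, for $q\ge2$,
$$\max\{\cos^k(\pi/q),\ \cos^d(\pi/2q)\}\le\rho_q\le\cos^{\alpha d}(\pi/2q).\tag{1}$$
When $k=d/2$, we have $\rho_q=\cos^d(\pi/2q)$.

### 3.4 The Signal of a Gate

**Definition 3.6 (Signal).** For $n\le k$ and $u:\{0,\dots,n\}\to\mathbb C$, let
$$P_n[u](t):=2^{-d}(1+t)^{d-n}\sum_{j=0}^n\binom nju(j)t^j,\qquad\Lambda_n(u):=\|P_n[u]\|_1 .$$
The *signal* of $g$ is $\Lambda:=\Lambda_k(g-\mu)$. For $n=k$, we also put $V(u):=\mathbb E_x|\mathbb E_S\,u(|x|_S)|^2$. We write $\widehat u_l$ for the Fourier–Walsh coefficient of $x\mapsto u(|x|_S)$ at any $l$-subset of $S$.

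**Fact 3.7 (Norms).** We have
$$\Lambda_k(u)=\mathbb E_x|\mathbb E_S\,u(|x|_S)|\le\sum_jb_k(j)|u(j)|,\qquad V(u)=\sum_l|\widehat u_l|^2\binom kl^2\Big/\binom dl .$$
For a nonconstant gate, $4^{-d}\le\Lambda\le1$ and $\Lambda^2\le V(g-\mu)\le2\Lambda$.

**Fact 3.8 (One Frequency).** Let $q\ge2$, let $\zeta=e^{\mathbf i\omega}$ with $2\pi/q\le|\omega|\le\pi$, and let $\chi(j):=\zeta^j$.

- Part 1. $\max_{|t|=1}|P_k[\chi](t)|\le\rho_q$, with equality if $|\omega|=2\pi/q$.
- Part 2. $V(\chi)\le(d+1)^2\rho_q^2$.

**Lemma 3.9 (Filtering).** If $R\in\mathbb C[z]$ has degree at most $N\le k/2$, then
$$\Lambda_{k-N}(R(\tau)u)\le(7/\alpha)^N\|R\|_1\,\Lambda_k(u).$$

## 4 Hardness of Symmetric Gates

Section 4.1 states the main theorems. Section 4.2 relates learning to the signal. Section 4.3 shows that a small signal forces a linear recurrence, and Section 4.4 turns this recurrence into a periodic gate. Section 4.5 constructs hard gates that are not periodic.

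### 4.1 Main Theorems

**Theorem 4.1 (Main Result I, Precision of Every Symmetric Gate).** For every nonconstant gate $g$ and every $T\ge1$,
$$\delta(g)\exp(-2d^{3/5}\log d)\ \le\ \epsilon_1(g)\ \le\ \epsilon_T(g)\ \le\ d^3\sqrt T\,\delta(g).$$
In particular, $\epsilon_T(g)=\delta(g)e^{o(d)}$ whenever $T=e^{o(d)}$.

**Corollary 4.2 (Classification).** For a sequence of nonconstant gates, the following are equivalent.

- (a) $\epsilon_1(g)\le e^{-\Omega(d)}$.
- (b) $\epsilon_T(g)\le e^{-\Omega(d)}$ for some $T=e^{\Omega(d)}$.
- (c) $\mathbb E_x|F(x)-\mu|\le e^{-\Omega(d)}$.
- (d) There are a constant $\kappa>0$ and gates $p$ of period $O(1)$ with $g(j)=p(j)$ whenever $|j-k/2|\le\kappa d$.

Moreover, (d) holds with balanced $p$ if and only if the following hardness statement holds for some constant $c>0$. For every model there is an $e^{-cd}$-oracle under which every predictor learned from $e^{cd}$ queries has expected squared error at least $1-e^{-cd}$.

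For example, let $k=d/2$. Up to factors $e^{o(d)}$, parity needs precision $2^{-d/2}$ and counting modulo $3$ needs $(\sqrt3/2)^d$. A gate that is exponentially harder than counting modulo $3$ must equal a constant or $\pm$ parity on a central window of linear length.

**Theorem 4.3 (Main Result II, Gates That Contain Majority).** Let $\mathcal M$ be the set of gates with $g(j)=\mathsf{MAJ}(j)$ for every $j$ divisible by $3$.

- Part 1. Some $g\in\mathcal M$ has $\epsilon_T(g)\le\sqrt T\exp(-cd^{1/3})$ for all $T$.
- Part 2. Every $g\in\mathcal M$ has $\epsilon_1(g)\ge\exp(-Cd^{1/3}\log^{2/3}d)$.
- Part 3. Every $g\in\mathcal M$ has $\delta(g)\ge d^{-160}$.

By Parts 1 and 3, the loss in Theorem 4.1 cannot be reduced to $\exp(o(d^{1/3}))$.

### 4.2 Revealing and Hiding the Support

**Lemma 4.4 (One Gradient).** If $\epsilon<\Lambda/(2k\sqrt d)$, then for a suitable model one query to any $\epsilon$-oracle determines $S$.

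**Lemma 4.5 (Hiding).** Suppose that

- $g=a+u+e$, where $a$ is a real constant and $u,e$ are real sequences;
- $\sum_jb_k(j)|e(j)|\le\epsilon/2$.

Put $\eta:=4TV(u)/\epsilon^2$. Then every model has an $\epsilon$-oracle under which a $T$-query learner finds $S$ with probability at most $\eta+1/|\mathcal S|$. Any predictor that the learner outputs has expected squared error at least $1-\mu^2-2\Lambda-4\eta$.

### 4.3 From a Small Signal to a Recurrence

For a nonconstant gate, define
$$H:=\log(1/\Lambda),\qquad c_0:=\alpha^2/300,\qquad r:=c_0\sqrt{H/d},\qquad W:=\{j\in\mathbb Z:|j-k/2|\le rd\}.$$
Fact 3.7 gives $H\le2d$, so $r\le\alpha^2/200$. The next lemma says that $g-\mu$ has almost no content at frequencies below $r$, anywhere in $W$.

**Lemma 4.6 (Local Spectral Gap).** There is an even integer $n\in[k/2,k]$ such that, for all $j\in W$ and $|\phi|\le r$,
$$\Big|\sum_{|l|\le n/2}b_n(n/2+l)\,(g(j+l)-\mu)\,e^{\mathbf i\phi l}\Big|\le4e^{-H/4}.$$

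**Lemma 4.7 (Recurrence).** There is a constant $C_1$ with the following property. If $H\ge C_1d^{1/3}\log^{2/3}d$, then some $Q\in\mathbb Z[z]$, of degree $N$, satisfies:

- $Q(0)\ne0$ and $Q(1)=0$;
- $N\le400r^{-2}\log d\le rd/10$ and $\log\|Q\|_1\le200r^{-1}\log d$;
- $Q(\tau)g(j)=0$ whenever $j$ and $j+N$ lie in $W$.

### 4.4 From a Recurrence to a Periodic Gate

**Theorem 4.8 (Inverse Theorem).** If $H\ge d^{3/5}\log d$, then some periodic gate $p$ agrees with $g$ on $W$ and satisfies
$$\mathrm{dist}(g,p)+\rho_{q(p)}\le\Lambda\exp(C\sqrt{d\log d}).$$

### 4.5 Completing a Gate

**Lemma 4.9 (Completion).** Any signs prescribed on the multiples of $3$ in $\{0,\dots,k\}$ extend to a gate with $|\mu|+\Lambda\le\exp(-cd^{1/3})$.

## 5 Discussion

**The Approach of [CSSZ25].** The coefficient ratio studied there equals $F(x)$ at $|x|=m$, and their Lemma 4.13 asserts that it is typically $e^{-\Omega(d)}$. For majority, however,
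$$\mathbb E_x\Big[F(x)\sum_ix_i/\sqrt d\Big]=k\,b_{k-1}(\lfloor k/2\rfloor)/\sqrt d=\Omega(1).$$
Hence a fixed linear predictor has squared error $1-\Omega(1)$ before any query is made. The proof of their Lemma 4.5 also treats $h_Sh_{S'}$ as unbiased, which fails when $S$ and $S'$ overlap. Their two main theorems therefore do not hold for general differentiable models. We use none of their results.

**Our Approach.** We keep their idea of encoding the gate in one polynomial factor, but we collect all weights $m$ in $P_k[g-\mu]$ and argue from its smallness back to the gate. The Boolean values matter twice. Integrality makes an approximate recurrence exact. The identity $g^2=1$ then propagates from a finite window to all of $\mathbb Z$, so we never need to see a full period.

**Noise Stability.** The classification has a consequence that does not mention learning. Fix $\varrho\in(0,1)$ and take $d=\lceil k/\varrho\rceil$. Fact 3.7 gives
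$$\Lambda^2\le\sum_{l\ge1}\binom kl\widehat g_l^{\,2}\varrho^l=\mathrm{Stab}_\varrho(g)-\mu^2.$$
Thus a symmetric Boolean function with $\mathrm{Stab}_\varrho(g)-\mu^2\le e^{-\Omega(k)}$ has bounded period on a central window of linear length.

## 6 Conclusion

Among symmetric gates on a support of linear size, exponential hardness for gradient learning comes only from periodicity. The best periodic approximation of a gate determines its exponent. We have not determined the optimal lower-order term in Theorem 4.1, whose power of $d$ lies between $1/3$ and $3/5$. Our lower bounds cover transformers with bounded gradients, while the matching algorithm uses a model designed for the gate.

---

# Appendix

**Roadmap.** Section A proves the statements of Section 3. Section B derives the main theorems from the lemmas of Section 4 and then proves those lemmas. Section C contains two estimates for polynomials.

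## A Missing Proofs in Section 3

**Proof of Fact 3.7.** The coefficient of $t^m$ in $P_k[u]$ is $\mathbb E_x[u(|x|_S)\mathbf 1[|x|=m]]$. By symmetry, this is $b_d(m)$ times the value of $\mathbb E_S\,u(|x|_S)$ at any $x$ with $|x|=m$. This gives the formula for $\Lambda_k$, and the triangle inequality gives its bound. A fixed $l$-set lies in $S$ with probability $\binom kl/\binom dl$, so Parseval's identity gives the formula for $V$.

For nonconstant $g$, the polynomial $2^{d+k}P_k[g-\mu]$ is nonzero and has integer coefficients, so $\Lambda\ge4^{-d}$. Also $\Lambda\le\sum_jb_k(j)|g(j)-\mu|=1-\mu^2$. The last two inequalities follow from Cauchy–Schwarz and from $|F-\mu|\le2$. ∎

**Proof of Fact 3.8.**

**Part 1.** At $t=e^{-2\mathbf i\phi}$, we have $|P_k[\chi](t)|=\cos^k(y_1)\cos^{d-k}(y_2)$. Here $y_1,y_2\in[0,\pi/2]$ are the distances of $\omega/2-\phi$ and $\phi$ from $\pi\mathbb Z$. They satisfy $y_1+y_2\ge|\omega|/2\ge\pi/q$. Decreasing them until their sum is $\pi/q$ can only increase the product. The equality case is the definition of $\rho_q$.

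**Part 2.** Put $y:=|\omega|/2$, so that $|\widehat\chi_l|=\cos^{k-l}y\,\sin^ly$. For each $l\le k$, choose $\phi\in[0,\pi/2]$ with $\sin^2\phi=l/d$. Since $l$ is a mode of $\mathrm{Bin}(d,l/d)$, we have $\binom dl\sin^{2l}\phi\cos^{2(d-l)}\phi\ge1/(d+1)$. Hence
$$\begin{aligned}|\widehat\chi_l|^2\binom kl^2\Big/\binom dl&\le(d+1)\Big[\binom kl(\cos y\cos\phi)^{k-l}(\sin y\sin\phi)^l\cos^{d-k}\phi\Big]^2\\&\le(d+1)\big[\cos^k(y-\phi)\cos^{d-k}\phi\big]^2\\&\le(d+1)\rho_q^2,\end{aligned}$$
where the second step is the binomial theorem and the third is Part 1. Now sum over $l$. ∎

**Proof of Lemma 3.9.** Let $k/2\le n\le k$ and $P:=P_n[u]$. Differentiation and Pascal's rule give
$$nP_{n-1}[\tau u]=(1+t)P'-(d-n)P,\qquad P_{n-1}[u]=(1+t)P-tP_{n-1}[\tau u].$$
We have $\|P'\|_1\le d\|P\|_1$ and $n\ge\alpha d/2$. Thus $\Lambda_{n-1}(\tau u)\le(6/\alpha)\Lambda_n(u)$ and $\Lambda_{n-1}(u)\le(7/\alpha)\Lambda_n(u)$. After $N$ steps, $\Lambda_{k-N}(\tau^lu)\le(7/\alpha)^N\Lambda_k(u)$ for all $0\le l\le N$. The triangle inequality finishes the proof. ∎

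## B Missing Proofs in Section 4

### B.1 Main Theorems

**Proof of Theorem 4.1.** The two constant gates show that $\delta(g)\le1/2$. Therefore
$$\delta(g)\le\Lambda\exp(d^{3/5}\log d).\tag{2}$$
Indeed, this is immediate if $H<d^{3/5}\log d$, and it follows from Theorem 4.8 otherwise. Lemma 4.4 now gives the lower bound on $\epsilon_1(g)$.

For the upper bound, let $p$ attain $\delta(g)$, and let $q$ be its order. Then $q\le d$, since otherwise (1) gives $\rho_q>1/2$. We have $\sum_\zeta|a_\zeta|\le q$, and $\sqrt V$ is a seminorm. So Fact 3.8 gives
$$V(p-a_1)\le(d+1)^4\rho_q^2.\tag{3}$$
Apply Lemma 4.5 with $a=a_1$, $u=p-a_1$, $e=g-p$ and $\epsilon=d^3\sqrt T\delta(g)$. The success probability is at most $4(d+1)^4/d^6+1/|\mathcal S|<2/3$. ∎

**Proof of Corollary 4.2.** Lemma 4.4 and Theorem 4.1 give $\Lambda\le2k\sqrt d\,\epsilon_1(g)\le d^5\delta(g)$. Together with (2) and Theorem 4.1, this makes each of (a), (b) and (c) equivalent to $\delta(g)\le e^{-\Omega(d)}$.

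By (1), $\rho_q\le e^{-\Omega(d)}$ if and only if $q=O(1)$, and bounded order is equivalent to bounded period. Next, the standard binomial estimates read
$$(k+1)^{-1}e^{-C(j-k/2)^2/k}\le b_k(j)\le e^{-2(j-k/2)^2/k}.$$
They show that $\mathrm{dist}(g,p)\le e^{-\Omega(d)}$ if and only if $g=p$ on a central window of linear length. This proves the equivalence with (d).

Under (d), we have $|\mu-a_1|\le2\,\mathrm{dist}(g,p)+q\rho_q\le e^{-\Omega(d)}$, because $|\sum_jb_k(j)\zeta^j|\le\rho_q$ for each frequency $\zeta\ne1$. If $p$ is balanced, Lemma 4.5 and (3) then give the hardness statement for small enough $c$.

Conversely, the predictor $F$ needs no queries and has squared error $1-\mu^2-V(g-\mu)\le1-\mu^2-\Lambda^2$. The hardness statement therefore implies (c), hence (d), and also $|a_1|\le e^{-\Omega(d)}$. Since $a_1$ is a rational number with bounded denominator, it vanishes for large $d$. ∎

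**Proof of Theorem 4.3.**

**Part 1.** Take the gate of Lemma 4.9. Apply Lemma 4.5 with $a=\mu$, $u=g-\mu$, $e=0$ and $\epsilon=10\sqrt{T\Lambda}$. Fact 3.7 gives $\eta\le8/100$.

**Part 2.** By Lemma 4.4, it suffices to rule out $H\ge C_1d^{1/3}\log^{2/3}d$. Suppose that this inequality holds, and take $Q$ from Lemma 4.7.

The real two-sided sequences annihilated by $Q(\tau)$ form a space $\mathcal V$ of dimension $N$. This space contains the constants, and it contains a sequence $p$ equal to $g$ on $W$. The map $\tau^3$ is invertible on $\mathcal V$. By the Cayley–Hamilton theorem, $l\mapsto p(3l)-1$ satisfies a recurrence of order $N$ whose first and last coefficients are nonzero.

This sequence vanishes when $k/2-rd\le3l\le k/2$, which covers at least $N$ consecutive values of $l$. So it vanishes identically. But $p(3l)=-1$ for the first multiple of $3$ above $k/2$, a contradiction.

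**Part 3.** Let $p$ be a periodic gate of order $q$. If $q^2>k/(16\log d)$, then (1) gives $\rho_q\ge e^{-\pi^2k/q^2}\ge d^{-160}$.

Otherwise, consider the test sequence $\Psi(j):=\mathbf 1[3\mid j]\sin((k/2-j)/\sqrt k)$. By the local central limit theorem, with $Z$ a standard Gaussian,
$$\sum_jb_k(j)g(j)\Psi(j)\longrightarrow\tfrac13\,\mathbb E\sin(|Z|/2)>\tfrac1{10}.$$
The sequence $p(j)\mathbf 1[3\mid j]$ has at most $3q^2$ frequencies. Each has order at most $3q$ and a coefficient of modulus at most $1$. In $\sum_jb_k(j)p(j)\Psi(j)$, the frequency $1$ contributes nothing, by symmetry about $k/2$. Any other frequency $e^{\mathbf i\omega}$ contributes at most
$$\max_\pm\big|\cos((\omega\pm k^{-1/2})/2)\big|^k\le e^{-k/(8q^2)}\le d^{-2},$$
because $2\pi/(3q)-k^{-1/2}\ge1/q$. The total is $o(1)$, so $\mathrm{dist}(g,p)\ge1/30$. ∎

### B.2 Revealing and Hiding the Support

**Proof of Lemma 4.4.**

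**Part 1. A gap between the support and its complement.** Fix $a\in S$ and $b\notin S$. Put $J:=|x|_{S\setminus\{a\}}$, $Y:=g(J)-g(J+1)$ and $X:=|x|_{[d]\setminus\{a,b\}}$. The numbers
$$\gamma_m:=\mathbb E\big[h_S(x)(x_a-x_b)\mathbf 1[|x|=m]\big]=\tfrac12\mathbb E\big[Y\,\mathbf 1[X=m-1]\big]$$
do not depend on $S$, $a$ or $b$. Let $\Gamma:=\sum_m|\gamma_m|=\frac12\mathbb E|\mathbb E[Y\mid X]|$.

Let $\partial_iF$ be the value of $F$ at $x_i=1$ minus its value at $x_i=-1$. Only supports containing $a$ contribute to $\partial_aF$, so by symmetry
$$\partial_aF=\tfrac kd\,\mathbb E\big[Y\bigm||x|_{[d]\setminus\{a\}}\big].$$
The conditioning variable is a function of $(X,x_b)$, and $x_b$ is independent of $(X,Y)$. Jensen's inequality gives $\mathbb E|\partial_aF|\le2k\Gamma/d$. Since $F$ is symmetric, the same bound holds for every coordinate. Revealing the coordinates one at a time yields
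$$\Lambda=\mathbb E|F-\mu|\le\tfrac12\sum_i\mathbb E|\partial_iF|\le k\Gamma .$$

**Part 2. The model.** Let $f_\theta(x):=\mathrm{sgn}(\gamma_{|x|})\langle\theta,x\rangle/\sqrt d$. The vector $-\nabla L_S(0)$ is constant on $S$ and constant off $S$. The first value exceeds the second by $\Gamma/\sqrt d>2\epsilon$. So the $k$ largest entries of the negated answer at $\theta=0$ form $S$. ∎

**Proof of Lemma 4.5.** The Gram matrix of the functions $u(|x|_S)$ has entries $\sum_l\widehat u_l^{\,2}\binom{|S\cap S'|}l\ge0$. All its row sums equal $|\mathcal S|V(u)$, so this number is its operator norm. Applying this to each coordinate of $\nabla f_\theta$ gives
$$\mathbb E_S\big\|\mathbb E_x[u(|x|_S)\nabla f_\theta(x)]\big\|_2^2\le V(u).$$

The vector $v(\theta):=\mathbb E_x[(f_\theta-a)\nabla f_\theta]$ does not depend on $S$. The term $e$ contributes at most $\epsilon/2$ to $\|\nabla L_S(\theta)-v(\theta)\|_2$. By Markov's inequality, for fixed $\theta$ this norm exceeds $\epsilon$ with probability at most $4V(u)/\epsilon^2$. The oracle returns $v(\theta)$ whenever that is allowed, and returns the exact gradient otherwise.

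Fix the coins of the learner, and consider the run in which every answer is $v(\theta)$. Its queries and its output do not depend on $S$. By a union bound, the true run equals this run with probability at least $1-\eta$. This proves the claim about finding $S$.

Let $f_0$ be the predictor of that run, clipped to $[-1,1]$. Clipping does not increase the error. The expected squared error of the learner is therefore at least
$$\mathbb E_{S,x}[(h_S-f_0)^2]-4\eta\ \ge\ 1-\mathbb E_x[F^2]-4\eta\ \ge\ 1-\mu^2-2\Lambda-4\eta,$$
where the first step holds because $F(x)$ is the best prediction at $x$, and the second is Fact 3.7. ∎

### B.3 From a Small Signal to a Recurrence

**Proof of Lemma 4.6.**

**Part 1. The multilinear extension is small.** Let $e_l$ be the elementary symmetric polynomial of degree $l$. The multilinear extension of $g-\mu$ to $\mathbb C^k$ is $G(y):=\sum_{l\ge1}\widehat g_l\,e_l(y)$. Put $\sigma_1:=|\sum_iy_i|$ and $\sigma_2:=\sum_i|y_i|^2$, and assume $\sigma_2\le\alpha^2d/25$.

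Apply Cauchy's estimate to $\prod_i(1+y_iz)$, using $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$. For every $R>0$ this gives
$$|e_l(y)|\le R^{-l}\exp(R\sigma_1+R^2\sigma_2/2).$$
We also have $\binom dl/\binom kl^2\le(el/(\alpha^2d))^l$. Take $R^2:=2el/(\alpha^2d)$. Then $R^2\sigma_2\le l/4$ and $2R\sigma_1\le l/4+22\sigma_1^2/(\alpha^2d)$. Therefore
$$\begin{aligned}|G(y)|^2&\le V(g-\mu)\sum_{l=1}^k|e_l(y)|^2\binom dl\Big/\binom kl^2\\&\le2\Lambda\,e^{22\sigma_1^2/(\alpha^2d)}\sum_{l\ge1}(\sqrt e/2)^l\\&\le10\Lambda\,e^{22\sigma_1^2/(\alpha^2d)},\end{aligned}\tag{4}$$
where the first step is Cauchy–Schwarz, and the second combines Fact 3.7 with the estimates above.

**Part 2. Choosing the point.** Choose an even $n$ with $\alpha^2d/100\le k-n\le\alpha^2d/50$. For $j\in W$, set $j-n/2$ coordinates of $y$ to $-1$, and set $k-n/2-j$ coordinates to $+1$. Both counts are at least $(k-n)/2-rd\ge0$. Set the remaining $n$ coordinates to $(1-e^{\mathbf i\phi})/(1+e^{\mathbf i\phi})$, which has modulus at most $r$. By multilinearity,
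$$G(y)=(1+e^{\mathbf i\phi})^{-n}\sum_{l=0}^n\binom nle^{\mathbf i\phi l}\big(g(j-n/2+l)-\mu\big).$$
So the sum in the lemma has modulus at most $|G(y)|$.

For this point, $\sigma_1\le3rd$ and $\sigma_2\le\alpha^2d/50+r^2d\le\alpha^2d/25$. The exponent in (4) is at most $198c_0^2H/\alpha^2\le H/2$. Hence $|G(y)|\le4e^{-H/4}$. ∎

**Proof of Lemma 4.7.** Choose $C_1$ so large that the hypothesis implies $r^3d\ge(30000/\alpha)\log d$. Take $Q$ from Lemma C.1. The bounds on $N$ and $\|Q\|_1$ follow, and so does $\|Q\|_1\le\exp(\alpha r^2d/150)$.

**Part 1. A low-pass filter.** Let $u:=g-\mu$, extended by zero to $\mathbb Z$. With $n$ from Lemma 4.6, define the Laurent polynomial
$$K(z):=\sum_{|l|\le n/2}\frac{b_n(n/2+l)}{2\pi\,b_n(n/2)}\Big(\int_{-r}^re^{\mathbf i\phi l}\,\mathrm d\phi\Big)z^l .$$
Since $b_n(n/2)\ge1/d$, Lemma 4.6 gives $|K(\tau)u(j)|\le4de^{-H/4}$ for $j\in W$. On the unit circle,
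$$K(e^{\mathbf i\psi})=\int_{-r}^r\cos^n\frac{\psi+\phi}2\,\mathrm d\phi\ \Big/\int_{-\pi}^\pi\cos^n\frac\phi2\,\mathrm d\phi .$$
As $n$ is even, this lies in $[0,1]$. For $|\psi|\le r/2$, we moreover have
$$1-K(e^{\mathbf i\psi})\le d\cos^n(r/4)\le d\exp(-\alpha r^2d/64).$$

**Part 2. Integrality.** We claim that $|Q(1-K)|\le d^{-2}$ on the unit circle. For $|\psi|\ge r/2$, this follows from Lemma C.1. For $|\psi|\le r/2$, it follows from the last display, the bound on $\|Q\|_1$, and $\alpha r^2d\ge30000\log d$.

The Laurent polynomial $Q(1-K)$ has at most $2d$ coefficients, each of modulus at most $d^{-2}$. Write $Q=QK+Q(1-K)$. If $j$ and $j+N$ lie in $W$, then
$$|Q(\tau)u(j)|\le\|Q\|_1\cdot4de^{-H/4}+4/d<1 .$$
Since $Q(1)=0$, the number $Q(\tau)u(j)=Q(\tau)g(j)$ is an integer. So it is zero. ∎

### B.4 From a Recurrence to a Periodic Gate

**Proof of Theorem 4.8.** Take $Q$ from Lemma 4.7 and put $A:=\|Q\|_1$. The hypothesis gives $r^5d\ge c_0^5\log^{5/2}d$. Consequently,
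$$N^2\le|W|,\qquad N\le Cd^{2/5},\qquad\log A\le Cd^{1/5}\log d.\tag{5}$$

**Part 1. Constructing $p$.** Let $\mathcal V$ be the $N$-dimensional space of real two-sided sequences annihilated by $Q(\tau)$. It contains the constants and a sequence $p$ that equals $g$ on $W$. Let $\mathcal U$ be the span of the pointwise products of two members of $\mathcal V$. Then $\dim\mathcal U\le N^2$, the shift is invertible on $\mathcal U$, and $p^2-1\in\mathcal U$.

By the Cayley–Hamilton theorem, $p^2-1$ satisfies a recurrence of order at most $N^2$ whose first and last coefficients are nonzero. It vanishes on $W$, so by (5) it vanishes on $\mathbb Z$. Thus $p$ takes only the values $\pm1$.

Some block of $N$ consecutive values of $p$ occurs twice, and each block determines $p$ in both directions. Hence $p$ is periodic. Its frequencies are roots of $Q$.

**Part 2. Locating the nearest defect.** Put $n:=k-N$ and $v:=Q(\tau)g=Q(\tau)(g-\mu)$ on $\{0,\dots,n\}$. This is an integer sequence with $|v|\le A$. Lemma 3.9 and (5) give
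$$\Lambda_n(v)\le e^{-H+\sqrt d}.\tag{6}$$
If $v=0$, then $\mathrm{dist}(g,p)=0$, and we go to Part 4.

Otherwise, let $w$ be the least value of $|j-n/2|$ with $v(j)\ne0$. Lemma 4.7 gives $w\ge rd-N/2\ge rd/2$. Put $\beta:=b_n(n/2+w)$.

The recurrence holds for $g$ at every $j$ with $|j-n/2|<w$. It follows that $g(j)=p(j)$ whenever $|j-k/2|<w+N/2$. At every other $j$,
$$b_k(j)\le b_k(n/2+w+N)=\sum_{l=0}^Nb_N(l)\,b_n(n/2+w+N-l)\le\beta .$$
Therefore $\mathrm{dist}(g,p)\le d\beta$.

**Part 3. The nearest defect cannot be cancelled.** Reversing $v$ preserves $\Lambda_n(v)$, so we may assume $v(j_0)\ne0$ for $j_0:=n/2+w$. Let
$$s:=50\sqrt{\frac{\log d}{r^2d}},\qquad M(\xi):=\sum_jb_n(j)v(j)e^{\xi(j-n/2)}.$$
The lower bound on $r^5d$ gives $s\le r$.

For $j_0\le j<n$, we have $b_n(j+1)/b_n(j)\le e^{-4w/n}\le e^{-s}$. So the polynomial
$$f(z):=\beta^{-1}\sum_{l=0}^{n-j_0}b_n(j_0+l)\,v(j_0+l)\,e^{sl}z^l$$
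has $|f(0)|\ge1$ and $\|f\|_1\le dA$. By Lemma C.2, there is a $\phi$ with $|\phi|\le s$ and $|f(e^{\mathbf i\phi})|\ge(dA)^{-\pi/s}$.

Take $\xi:=s+\mathbf i\phi$. The terms of $M(\xi)$ with $j\ge j_0$ sum to $\beta e^{\xi w}f(e^{\mathbf i\phi})$. The other nonzero terms have $j\le n/2-w$, and they total at most $dA\beta$ in modulus. Our choice of $s$ gives
$$sw\ \ge\ \frac{1250\log d}{sr}\ \ge\ (\pi/s+2)\log(dA).$$
Hence $|M(\xi)|\ge\beta((dA)^2-dA)\ge\beta$.

For an upper bound on $|M(\xi)|$, let $c_m$ be the coefficients of $P_n[v]$. They satisfy $|c_m|\le A\,b_d(m)$ and
$$M(\xi)\cosh^{d-n}(\xi/2)=\sum_mc_me^{\xi(m-d/2)}.$$
Here $|\cosh(\xi/2)|\ge\cos(\phi/2)\ge e^{-s^2}$. Put $B:=\sqrt{dH}$ and $\lambda:=4B/d$, so that $\lambda\ge s$. The Chernoff bound gives
$$\sum_{m>d/2+B}b_d(m)e^{s(m-d/2)}\le e^{(s-\lambda)B+d\lambda^2/8}=e^{sB-2H}.$$
Splitting the sum over $m$ at $d/2+B$, we obtain
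$$\beta\le e^{ds^2+sB}\big(\Lambda_n(v)+Ae^{-2H}\big).$$
Now $ds^2\le Cd^{2/5}$ and $sB\le C\sqrt{d\log d}$. Together with (5) and (6), this proves
$$\mathrm{dist}(g,p)\le\Lambda\exp(C\sqrt{d\log d}).\tag{7}$$

**Part 4. The lowest frequency has a large coefficient.** Let $q:=q(p)$. If $q=1$ we are done, so assume $q\ge2$. Since $p$ has rational values, its set of frequencies is closed under Galois conjugation. So all primitive $q$-th roots of unity are frequencies, including $\zeta:=e^{2\pi\mathbf i/q}$. Their number $D$ satisfies $\sqrt{q/2}\le D\le N$. By (5), $q\le d$.

The operator $\prod_{l=1}^{q-1}(1-\tau^l)$ kills every frequency of order below $q$. It multiplies each frequency of order $q$ by $\prod_{l=1}^{q-1}(1-\zeta^l)=q$. So it maps $p$ to an integer sequence $\widetilde p$ of period $q$, and
$$q^2a_\zeta=\sum_{j=0}^{q-1}\widetilde p(j)\zeta^{-j}.$$
This is a nonzero algebraic integer in $\mathbb Q(\zeta)$. Its $D$ conjugates have modulus at most $q^2$, and their product is a nonzero integer. Therefore $|a_\zeta|\ge q^{-2D}\ge d^{-2N}$.

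**Part 5. Isolating the lowest frequency.** Let $R$ be the monic polynomial with simple roots at $1$ and at the frequencies of $p$ other than $\zeta$. Then $\deg R\le N$ and $\|R\|_1\le2^N$. Distinct roots of unity of order at most $d$ are at least $d^{-2}$ apart, so $|R(\zeta)|\ge d^{-2N}$.

With $\chi(j):=\zeta^j$, we have $R(\tau)(p-\mu)=a_\zeta R(\zeta)\chi$. Hence
$$d^{-4N}\Lambda_{k-N}(\chi)\ \le\ (14/\alpha)^N\Lambda_k(p-\mu)\ \le\ (14/\alpha)^N\big(\Lambda+2\,\mathrm{dist}(g,p)\big),$$
where the first step is Lemma 3.9 and the second is Fact 3.7.

By Fact 3.8, some $t$ on the unit circle has $|P_k[\chi](t)|=\rho_q$. For this $t$, (1) gives $|(1+t)/2|^{\alpha d}\ge\rho_q\ge2^{-d/2}$. Thus
$$\Lambda_{k-N}(\chi)\ge|P_{k-N}[\chi](t)|\ge\rho_q\,|(1+t)/2|^N\ge\rho_q\,2^{-N/(2\alpha)}.$$
We conclude that $\rho_q\le d^{5N}(\Lambda+2\,\mathrm{dist}(g,p))$. By (5), $d^{5N}\le e^{\sqrt d}$. Combining this with (7) proves the theorem. ∎

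### B.5 Completing a Gate

**Proof of Lemma 4.9.** We run a filter of the type introduced in [Gün03], and we force every third output.

**Part 1. The filter.** Let $m:=\lfloor d^{1/3}\rfloor$ and $n_i:=1+64i^2$ for $0\le i<m$. Let $\ell_i:=\prod_{l\ne i}n_l/(n_l-n_i)$. By Lagrange interpolation, $\sum_i\ell_if(n_i)=f(0)$ for every polynomial $f$ of degree below $m$. For $i\ge1$,
$$|\ell_i|=\frac2{n_i}\cdot\frac{((m-1)!)^2}{(m-1-i)!\,(m-1+i)!}\prod_{l=1}^{m-1}\Big(1+\frac1{64l^2}\Big)\le\frac{2e^{\pi^2/384}}{64i^2}.$$
So $\sum_{i\ge1}|\ell_i|\le1/14$. Since $\sum_i\ell_i=1$, we also have $|\ell_0-1|\le1/14$.

Put $R(z):=1-\sum_i\ell_iz^{n_i}$. Then $|R|\le3$ on the unit circle. The function $R(e^{\mathbf i\psi})$ vanishes to order at least $m$ at $\psi=0$. For $|\psi|\le1/(400m)$, Taylor's theorem gives
$$|R(e^{\mathbf i\psi})|\le2(64m^2|\psi|)^m/m!\le2^{1-m}.$$

**Part 2. The gate.** Set $v(j):=0$ for $j<0$. For $j=0,\dots,k$ in turn, do the following.

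- Compute $y(j):=\sum_i\ell_i\,v(j-n_i)$.
- If $3\mid j$, let $g(j)$ be the prescribed sign. Otherwise let $g(j)$ be the sign of $y(j)$, with either choice at $0$.
- Put $v(j):=y(j)-g(j)$.

We claim that $|v(j)|$ is at most $7/3$, $5/3$ and $1$ for $j\equiv0,1,2\pmod3$, respectively. If this holds before $j$, then $|y(j)-v(j-1)|\le\frac17\cdot\frac73=\frac13$. A prescribed step therefore gives $|v(j)|\le|v(j-1)|+4/3$. A free step gives $|v(j)|\le\max\{1,|v(j-1)|-2/3\}$. The claim follows by induction.

**Part 3. The signal.** We have $g=-R(\tau^{-1})v$ on $\{0,\dots,k\}$. Fix $\phi\in[-\pi,\pi]$ and put $\beta(j):=b_k(j)e^{\mathbf i\phi j}$ on $\mathbb Z$. Summation by parts gives
$$\sum_j\beta(j)g(j)=-\sum_{j=0}^kv(j)\,R(\tau)\beta(j).$$
Consequently,
$$\begin{aligned}|P_k[g](e^{\mathbf i\phi})|&\le3d\max_{|\psi|\le\pi}|R(e^{\mathbf i\psi})|\,\Big|\cos\frac{\phi-\psi}2\Big|^k\Big|\cos\frac\phi2\Big|^{d-k}\\&\le3d\max_{|\psi|\le\pi}|R(e^{\mathbf i\psi})|\,e^{-\alpha d\psi^2/32}\\&\le\exp(-cd^{1/3}).\end{aligned}$$
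The first step is Fourier inversion for $\beta$. The second holds because one of the two half-angles is at least $|\psi|/4$ away from $\pi\mathbb Z$. The third uses Part 1, separately for $|\psi|\le1/(400m)$ and for larger $|\psi|$.

Every coefficient of $P_k[g]$ obeys the same bound, and so does $\mu=P_k[g](1)$. Since $\Lambda\le\Lambda_k(g)+|\mu|$, the lemma follows after decreasing $c$. ∎

## C Two Estimates for Polynomials

**Lemma C.1 (Integer Polynomials Small on an Arc, after [Fek23]).** Let $d^{-1/2}\le r\le1$. There is a $Q\in\mathbb Z[z]$ such that

- $Q(0)\ne0$ and $Q(1)=0$;
- $\deg Q\le400r^{-2}\log d$ and $\log\|Q\|_1\le200r^{-1}\log d$;
- $|Q(e^{\mathbf i\psi})|\le d^{-2}$ for $r/2\le|\psi|\le\pi$.

*Proof.* Put $\lambda:=\cos^2(r/4)$ and $m:=\lceil160r^{-2}\log d\rceil$, so that $\lambda^{m/2}\le d^{-5}$. Consider the interval $I:=[-2,2\cos(r/2)]=[-2,4\lambda-2]$. With $\mathsf T_l$ the usual Chebyshev polynomials, the monic Chebyshev polynomials of $I$ are
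$$U_0:=1,\qquad U_l(w):=2\lambda^l\,\mathsf T_l\Big(\frac{w+2-2\lambda}{2\lambda}\Big)\quad(l\ge1).$$
The change of basis from $1,w,\dots,w^m$ to $U_0,\dots,U_m$ has determinant $1$. The closed box $|y_l|\le\lambda^{m/2-l}$, $0\le l\le m$, has volume $2^{m+1}$. By Minkowski's convex body theorem, some nonzero $U=\sum_ly_lU_l\in\mathbb Z[w]$ has $(y_l)$ in this box.

On $I$, we get $|U|\le2(m+1)d^{-5}\le d^{-2}/2$. On $[-2,2]$, the argument of $\mathsf T_l$ lies between $-1$ and $1+2\tan^2(r/4)\le\cosh r$. So $|U|\le e^{mr}d^{-2}/2$ there.

Let $Q$ be $(z-1)z^mU(z+1/z)$, divided by the largest power of $z$ that divides it. Its degree is at most $2m+1$. Its modulus is at most $d^{-2}$ on the required arc, and at most $e^{mr}d^{-2}$ on the whole circle. Hence $\|Q\|_1\le(2m+2)e^{mr}d^{-2}\le e^{mr}$. ∎

**Lemma C.2 (Lower Bound on an Arc, after [BE97, NP17]).** Let $f$ be a polynomial with $|f(0)|\ge1$ and $\|f\|_1\le M$. For every $s\in(0,1]$, there is a $\phi$ with $|\phi|\le s$ and $|f(e^{\mathbf i\phi})|\ge M^{-\pi/s}$.

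*Proof.* Put $L:=\lceil\pi/s\rceil$. The polynomial $\prod_{l=0}^{L-1}f(ze^{2\pi\mathbf il/L})$ has modulus at least $1$ at the origin, and hence at some point $z$ of the unit circle. One of the $L$ points $ze^{2\pi\mathbf il/L}$ has argument in $[-s,s]$. The other $L-1\le\pi/s$ factors have modulus at most $M$ each. ∎
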